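# Exponential Bounds and the Moment Problem for Random Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. real summands with all moments finite, we prove that moment determinacy of a Poisson or geometric random sum does not depend on the mean number of summands. Determinacy passes to every index with an exponential bound of the same order, however that index depends on the summands. Hence a real Lévy process with finite moments is determinate at all positive times or at none. For nonnegative summands, Stieltjes determinacy is the same for all independent indices $\nu$ with $-\log \mathbf P(\nu=n)$ between constant multiples of $\sqrt n$ and $n\log n$, and both ends of this range are exact. We also obtain necessary and sufficient integral tests for symmetric summands with a stretched exponential moment, and for nonnegative summands whose logarithmic tail satisfies a growth condition.

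*Key words:* random sum, exponential bound, moment problem, stopping time, Lévy process, polynomial approximation.

## 1. Introduction

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. real random variables with all moments finite and $\mathbf P(\xi\ne0)>0$. Put
$$S_0=0,\qquad S_n=\xi_1+\dots+\xi_n,\qquad |X|_p=(\mathbf E|X|^p)^{1/p}.$$
An *index* is a random variable $\eta$ with values in $\{0,1,2,\dots\}$. It is called *independent* if it is independent of $\{\xi_i\}$. If an independent index has a Poisson or geometric law of unbounded support, starting at $0$ or at $1$, we call $S_\eta$ a *Poisson* or *geometric sum*.

A variable with all moments finite is *determinate* if no other law on $\mathbb R$ has its moments. A nonnegative variable is *S-determinate* if no other law on $[0,\infty)$ has its moments.

Migdashiev and Ostrovsky (2004) studied exponential bounds for Poisson and geometric sums, uniformly in the mean of the index, and for sums up to a stopping time. One of their starting points was the paper (Gut, 2003) on the moment problem for random sums. For that problem see also (Lin and Stoyanov, 2002), (Lehtomaa, 2014) and the survey (Lin, 2017).

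Moment and tail bounds give sufficient conditions for determinacy. But determinacy is not in general a matter of the size of the tail, and it can be destroyed by convolution (Berg, 1985). So such bounds do not show whether a determinate sum stays determinate when the mean of the index grows, or when the index becomes a stopping time. For the exponential of a Lévy process a transition does occur: the moments $(n!)^t$ are S-determinate exactly for $t\le2$ (Berg, 2005).

**We ask which features of the index and of the summands decide whether a random sum is determined by its moments.**

Theorems 1 and 2 are comparison theorems that need no further assumption on the law of $\xi$, apart from $\xi\ge0$ in Theorem 2. To our knowledge even their simplest case, the comparison of two Poisson means, is new. Theorem 3 derives explicit criteria for two classes of summands. Theorem 4 shows that the range of indices in Theorem 2 is exact.

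We recall the classical facts that will be used; see (Akhiezer, 1965, Chapter 2), (Slud, 1993) and (Lin, 2017).

**Lemma 1.** *Let $X$ have all moments finite.*

*(a) (Carleman.) If $\sum_p|X|_p^{-1}=\infty$, then $X$ is determinate. If $X\ge0$ and $\sum_p|X|_p^{-1/2}=\infty$, then $X$ is S-determinate.*

*(b) (Krein.) Let the law of $X$ dominate $f(y)\,dy$, with $f\ge0$ bounded. If $\int_{\mathbb R}\frac{-\log f(y)}{1+y^2}dy<\infty$, then $X$ is indeterminate. If $X\ge0$ and $\int_0^\infty\frac{-\log f(y)}{\sqrt y(1+y)}dy<\infty$, then $X$ is S-indeterminate.*

*(c) (M. Riesz.) Let $X$ be indeterminate, and let $K(z)\ge1$ be the supremum of $|Q(z)|$ over complex polynomials $Q$ with $|Q(X)|_2\le1$. Then, with $\alpha=1$,*
$$\int_{\mathbb R}\frac{\log K(t)}{1+t^2}\,dt<\infty,\qquad K(z)\le C_\varepsilon e^{\varepsilon|z|^\alpha}\quad(z\in\mathbb C,\ \varepsilon>0).\tag{1}$$

By monotonicity, the series in (a) diverge if $|X|_p\le Cp$, respectively $|X|_p\le Cp^2$, for infinitely many integers $p$. If $X\ge0$ is S-indeterminate, then (1) holds with $\alpha=1/2$: apply (c) to the indeterminate symmetric variable $\pm\sqrt X$ and the polynomials $Q(z^2)$.

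The order of an exponential bound will be described by a nondecreasing function $h\ge0$ on $\{0,1,\dots\}$. We call $h$ *admissible* if $h(n)/\log n\to\infty$ and, for some $C_0\ge1$,
$$h(k+n)\le h(k)+C_0\min(k,h(k))+C_0h(n).\tag{2}$$
Every subadditive function satisfies (2). Thus $n^m$ is admissible for $0<m\le1$, and $m=1$ is the geometric order. The Poisson order $h_P(n)=n\log(n+e)$ is admissible because $h_P(k+n)\le h_P(k)+h_P(n)+k+n$.

The letters $C,c$ denote positive constants that may change from line to line. Unless indicated, they do not depend on the polynomial under consideration.

## 2. Main results. Comparison of random sums

For an independent index $\nu$ we use the lower bound
$$\mathbf P(\nu=n)\ge e^{-C_1h(n)}\quad\text{for some }C_1\text{ and all }n\ge1.\tag{3}$$

**Theorem 1.** *Let $h$ be admissible. Suppose that $S_\nu$ is determinate for one independent index $\nu$ satisfying (3).*

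*(a) The variable $S_\eta+Z$ is determinate for every index $\eta$ and every real $Z$ such that, for some $c>0$,*
$$\mathbf Ee^{ch(\eta)}<\infty,\qquad \mathbf Ee^{c|Z|}<\infty .$$
*The dependence between $\eta$, $Z$ and the summands is arbitrary. In particular, $\eta$ may be a stopping time.*

*(b) If also $h(n)\ge n$, the same holds for $S'_\eta+Z$, where $S'_n$ are the sums of i.i.d. copies of any $\xi'$ such that, for some $C,\beta>0$,*
$$\mathbf P(k\le\xi'<k+1)\le C\,\mathbf P(k\le\xi<k+1)^\beta,\qquad k\in\mathbb Z .$$

For nonnegative summands even the order $h$ can be changed.

**Theorem 2.** *Let $\xi\ge0$. Suppose that $S_\nu$ is S-determinate for one independent index $\nu$ satisfying (3) with $h=h_P$. Then $S_\eta+Z$ is S-determinate for every index $\eta$ and every $Z\ge0$, with arbitrary dependence, such that $\mathbf Ee^{c\sqrt\eta}$ and $\mathbf Ee^{c\sqrt Z}$ are finite for some $c>0$.*

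*In particular, S-determinacy of $S_\nu$ is the same for all independent indices for which there are $c,C>0$ with*
$$c\sqrt n\le-\log\mathbf P(\nu=n)\le Cn\log(n+e),\qquad n\ge1.\tag{4}$$

**Corollary.** *Let $X_t$ be a real Lévy process with all moments finite and Lévy measure $\Pi$. If $X_s$ is determinate for one $s>0$, then $X_t$ is determinate for all $t>0$. So is $X'_t$, for every real Lévy process whose Lévy measure satisfies $\Pi'([k,k+1))\le C\,\Pi([k,k+1))^\beta$ for some $C,\beta>0$ and all large $|k|$.*

Thus the drift, the Gaussian part and the small jumps of an infinitely divisible law do not affect its determinacy.

The proofs have three steps. Lemma 2 lowers the exponent $2$ in the definition of $K$ to an arbitrarily small one, at the price of a local maximum. Lemma 3 recovers this maximum from values at points visited by the walk. Lemma 4 absorbs the resulting error.

The Hermite–Biehler decomposition and the thinning of real zeros in Lemma 2 are classical devices. For weighted polynomial approximation see (Koosis, 1988) and (Borichev and Sodin, 1998). The use of translates in Lemma 4 was suggested by Beurling's weak limit argument in sampling theory.

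**Lemma 2.** *Let $X$ be indeterminate and $N\ge1$ an integer. Put $Q^\#(x)=\max_{x-1\le t\le x+1}|Q(t)|$. For all polynomials $Q$ and all $z\in\mathbb C$,*
$$|Q(z)|^{2/N}\le C\,K(z)^2\,\mathbf E\big[(1+X^2)^4Q^\#(X)^{2/N}\big],$$
*where $C$ depends only on $N$ and the law of $X$.*

**Proof.** Normalize $Q\ne0$ so that the expectation is $1$. Put
$$D=\int_{\mathbb R}\frac{\log^+|Q(t)|}{1+t^2}\,dt<\infty.$$
Obtain $H$ from $Q$ by replacing each zero in the upper half-plane by its conjugate. Let $H^*(z)=\overline{H(\bar z)}$ and
$$U=(H+H^*)/2,\qquad V=(H-H^*)/(2i).$$
For $\operatorname{Im}z\ge0$, the number $|H(z)|$ dominates $|Q(z)|$, $|Q(\bar z)|$ and $|H^*(z)|$. Hence $|U|,|V|\le|H|$ there, and $|Q|\le|U|+|V|$ on $\mathbb C$.

Each of the real polynomials $U,V$ vanishes identically or has only real zeros. Indeed, if $H$ has a nonreal zero, then $|H^*|<|H|$ in the open upper half-plane. Otherwise $U$ and $V$ are multiples of $H$.

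Suppose $U\ne0$. List its zeros in nondecreasing order, with multiplicity, and divide them into $N$ classes by their positions modulo $N$. Let $U_j$ have the zeros of class $j$, with $|U_j(i)|=|U(i)|^{1/N}$. Then $|U|=\prod_j|U_j|$.

Let $n_j(t)$ count the zeros of $U_j$ in $(-\infty,t]$. The difference $n_j-n_k$ takes its values in $\{0,1\}$ or in $\{-1,0\}$. For $z=x+iy$ with $y>0$, put $g(t)=\log(|z-t|/|i-t|)$. Since $g(\pm\infty)=0$,
$$\log|U_j(z)/U_k(z)|=-\int(n_j-n_k)\,g'\,dt\le\max g-\min g.$$
Here we used that, with $t=\tan\varphi$, the function $e^{2g}$ is a quadratic form in $(\cos\varphi,\sin\varphi)$. It therefore rises once and falls once over a period. The form has trace $1+|z|^2$ and determinant $y^2$, so $e^{\max g-\min g}\le(1+|z|^2)/y$. Taking the geometric mean over $k$ gives
$$|U_j(x)|\le|U_j(z)|\le\frac{1+|z|^2}{y}\,|H(z)|^{1/N}.$$

The function $\log|H(z)|$ is the Poisson integral of $\log|Q|$. Splitting that integral at $|t-x|=1$ gives
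$$\log|H(x+iy)|\le\log^+Q^\#(x)+Cy(1+x^2)D.$$
With $y=(1+x^2)^{-1}(1+D)^{-1}$ we obtain
$$|U_j(x)|\le C(1+D)(1+x^2)^2\max(1,Q^\#(x))^{1/N}.$$
Thus $|U_j(X)|_2\le C(1+D)$, and so $|U_j|\le C(1+D)K$ on $\mathbb C$. The same argument applies to $V$. Consequently
$$|Q(z)|\le C(1+D)^NK(z)^N .$$
Insert this in the definition of $D$ and use (1). We get $D\le C+\pi N\log(1+D)$. Hence $D\le C$, which proves the lemma. ∎

Given $\alpha\in\{1,1/2\}$, $r>0$ and a polynomial $Q$, define
$$F_\delta(x)=\sup_{\zeta\in\mathbb C}|Q(x+\zeta)|^re^{-\delta|\zeta|^\alpha}.$$
This function grows at most polynomially, and
$$F_\delta(x+y)\le e^{\delta|y|^\alpha}F_\delta(x).\tag{5}$$

**Lemma 3.** *Fix $\delta,d,L>0$. For every sufficiently small $r>0$ there is $\varepsilon>0$ with the following property. If $J\ge1$ and the real points $s_1,\dots,s_J$ satisfy $|s_j|\le2dJ$ and $|s_j-s_k|\ge d|j-k|$, then for all $Q$ and $x$*
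$$F_\delta(x)\le2^JJ^{(1/\alpha-1)rJ}\sum_{j=1}^J|Q(x+s_j)|^r+2e^{-LJ}F_\varepsilon(x).$$

**Proof.** We may take $x=0$. Put $\rho=\max(2d,(2L/\delta)^{1/\alpha})$ and $R=\rho J^{1/\alpha}$. If $\varepsilon\le\delta/2$ and $|\zeta|\ge R$, then
$$|Q(\zeta)|^re^{-\delta|\zeta|^\alpha}\le e^{-LJ}F_\varepsilon(0).$$

For $|\zeta|<R$ we use Lagrange interpolation at the $s_j$, with Hermite's remainder. With $\omega(z)=\prod_j(z-s_j)$ and $M\ge2$,
$$Q(\zeta)=\sum_jQ(s_j)l_j(\zeta)+\frac1{2\pi i}\oint_{|z|=MR}\frac{\omega(\zeta)Q(z)}{\omega(z)(z-\zeta)}\,dz .$$
The Lagrange polynomials satisfy
$$|l_j(\zeta)|\le\frac{(2R/d)^{J-1}}{(j-1)!\,(J-j)!}\le\frac{(4R/d)^J}{J!}\le(4e\rho/d)^JJ^{(1/\alpha-1)J}.$$
The remainder is at most $2(2/(M-1))^J\max_{|z|=MR}|Q(z)|$.

Take $r\le1$ with $(4e\rho/d)^r\le2$. Next take $M$ with $(2/(M-1))^r\le e^{-L-1}$, and then $\varepsilon\le\delta/2$ with $\varepsilon(M\rho)^\alpha\le1$. On the circle $|z|=MR$ we then have $|Q|^r\le e^JF_\varepsilon(0)$. The lemma follows from the subadditivity of $t\mapsto t^r$. ∎

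**Lemma 4.** *Let either $\alpha=1$ and $h$ be admissible, or $\alpha=1/2$ and $h=h_P$. Suppose there are fixed $c,\delta>0$ and arbitrarily small $r>0$ such that, for every $\varepsilon>0$,*
$$F_\varepsilon(0)\le C(r,\varepsilon)\sum_{n\ge0}e^{-ch(n)}\,\mathbf EF_\delta(S_n)\quad\text{for all }Q.\tag{6}$$
*Let $\nu$ be an independent index satisfying (3), and let $\mu$ be the law of $S_\nu$. Then some law different from $\mu$, with a bounded density with respect to $\mu$, has the same moments as $\mu$.*

**Proof.** Choose $d>0$ and an interval $I$, equal to $[d,2d]$ or $[-2d,-d]$, with $\theta=\mathbf P(\xi\in I)>0$. We may assume $c\le1$. Put
$$\gamma=c/(2C_0),\qquad L=4C_0\log(2/\theta),\qquad C_2=(1+C_0)(1+2C_0).$$
By (2),
$$h(2k+n)\le C_2h(k)+C_0h(n).\tag{7}$$
Fix $r\le1/2$ for which (6) and Lemma 3 apply and $r(1+C_1)C_2\le\gamma/4$. Take $\varepsilon$ from Lemma 3. Write
$$a_k=\mathbf E|Q(S_k)|^r,\qquad b_k=\mathbf EF_\delta(S_k),$$
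$$B=\sup_{k\ge0}e^{-\gamma h(k)}b_k,\qquad T=\mathbf E\frac{|Q(S_\nu)|}{|S_\nu-i|}.$$
The sequence $b_k$ grows at most polynomially, so $B<\infty$. Hölder's inequality and (3) give, for $k\ge1$,
$$a_k\le\Big(\mathbf E\frac{|Q(S_k)|}{|S_k-i|}\Big)^r\,\mathbf E|S_k-i|\le Ck\,e^{rC_1h(k)}T^r.\tag{8}$$

The event $\{\xi_{k+1},\dots,\xi_{k+J}\in I\}$ has probability $\theta^J$ and is independent of $S_k$. On this event Lemma 3 applies with $x=S_k$ and $s_j=S_{k+j}-S_k$. Take expectations, and bound $F_\varepsilon(x)$ by applying (6) to $Q(x+\cdot)$. Since $J^{(1/\alpha-1)rJ}\le e^{rh(J)}$ in both cases, we obtain
$$b_k\le(2/\theta)^Je^{rh(J)}\sum_{j=1}^Ja_{k+j}+Ce^{-LJ}\sum_{n\ge0}e^{-ch(n)}b_{k+n},\tag{9}$$
with $C$ independent of $k$ and $J$.

Put $g_k=\min(k,h(k))$. By (2), the last sum in (9) is at most
$$Be^{\gamma h(k)+\gamma C_0g_k}\sum_ne^{-ch(n)/2},$$
and this series converges. Choose $J=J_0+\lfloor\gamma C_0g_k/L\rfloor$. If the constant $J_0$ is large enough, the second term in (9) is at most $\frac12Be^{\gamma h(k)}$ for all $k$ and $Q$.

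For this choice, $J\le k+J_0$ and $(2/\theta)^J\le Ce^{\gamma h(k)/4}$. By (7) and (8), the first term in (9) is at most
$$C(1+k)^2e^{\gamma h(k)/2}T^r\le Ce^{\gamma h(k)}T^r .$$
Hence $B\le CT^r+B/2$. Since $|Q(i)|^r\le e^\delta b_0\le CB$, we conclude that
$$|Q(i)|\le C\int\frac{|Q(x)|}{|x-i|}\,\mu(dx)\quad\text{for all }Q.$$

By the Hahn–Banach theorem there is a bounded complex function $\phi$ such that
$$Q(i)=\int\frac{\phi(x)Q(x)}{x-i}\,\mu(dx)\quad\text{for all }Q.$$
Taking $Q=1$ shows that $\phi\ne0$ in $L^\infty(\mu)$. Taking $Q(x)=(x-i)x^n$ shows that $\int\phi(x)x^n\mu(dx)=0$ for all $n\ge0$. Let $\phi_0$ be a nonzero one of $\operatorname{Re}\phi$ and $\operatorname{Im}\phi$. For small $t>0$, the law $(1+t\phi_0)\mu$ has the required properties. ∎

**Proof of Theorem 1.** (a) The variable $X=S_\eta+Z$ has all moments, because
$$\mathbf E|S_\eta|^p\le\sum_n\mathbf P(\eta=n)^{1/2}(n|\xi|_{2p})^p.$$
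Suppose $X$ is indeterminate. Take $\alpha=1$ and $r=4/N$. Then
$$Q^\#(X)^r\le e^{\delta(1+|Z|)^\alpha}F_\delta(S_\eta).$$
For all sufficiently small $c,\delta>0$, Hölder's inequality gives
$$\mathbf E\big[(1+X^2)^8e^{ch(\eta)+\delta(1+|Z|)^\alpha}\big]<\infty .$$
These $c,\delta$ do not depend on $N$. Lemma 2 and the Cauchy–Schwarz inequality now yield
$$|Q(z)|^r\le CK(z)^4\,\mathbf E\big[e^{-ch(\eta)}F_\delta(S_\eta)\big]\le CK(z)^4\sum_ne^{-ch(n)}\mathbf EF_\delta(S_n).\tag{10}$$
No independence of $\eta$ or $Z$ was used. By (1), inequality (10) implies (6). Lemma 4 contradicts the determinacy of $S_\nu$.

(b) Let $p_k$ and $p_k'$ be the probabilities of $[k,k+1)$ for $\xi$ and $\xi'$. Both decay faster than every power of $|k|$. Put $\varrho(x)=p'_{\lfloor x\rfloor}/p_{\lfloor x\rfloor}$. Then $\mathbf E\varrho(\xi)=1$ and
$$\mathbf E\varrho(\xi)^{1+\beta/2}\le C\sum_k(p'_k)^{1/2}<\infty.$$
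So $|\varrho(\xi)|_{t/(t-1)}\to1$ as $t\to\infty$.

Suppose $S'_\eta+Z$ is indeterminate, and choose $c,\delta$ for it as in (a). Keep the notation $b_n=\mathbf EF_\delta(S_n)$. Rounding the summands down changes a sum of $n$ terms by at most $n$. Hence, by (5) and Hölder's inequality, for a large fixed $t$ not depending on $r$,
$$\mathbf EF_\delta(S_n')^{1/t}\le e^{2\delta n/t}\,\mathbf E\Big[F_\delta(S_n)^{1/t}\prod_{j\le n}\varrho(\xi_j)\Big]\le e^{cn/2}b_n^{1/t}.$$
Apply (10) to $S'$ with the parameters $r/t=4/N$ and $\delta/t$. Raise the result to the power $t$, and use $h(n)\ge n$ and Jensen's inequality. This gives
$$|Q(z)|^r\le CK(z)^{4t}\sum_ne^{-ch(n)/2}b_n .$$
Again (6) holds, and Lemma 4 gives a contradiction. ∎

**Proof of Theorem 2.** Suppose $S_\eta+Z$ is S-indeterminate. Then (1) holds with $\alpha=1/2$. The derivation of (10), with $h(n)=\sqrt n$ and the parameters $r/2=4/N$ and $\delta/2$, gives
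$$|Q(z)|^{r/2}\le CK(z)^4\sum_ne^{-c\sqrt n}\,\mathbf EF_\delta(S_n)^{1/2}.\tag{11}$$
Take $\delta\le1$ so small that $\delta(1+2\mathbf E\xi)\le c/2$. For $n\ge1$ we have $\sqrt s\le\sqrt n+s/\sqrt n$. So for $j\le n$,
$$\mathbf E\big[e^{\delta\sqrt{S_j}};\ \xi_1,\dots,\xi_j\le\sqrt n\big]\le e^{\delta\sqrt n}\big(1+2\delta\,\mathbf E\xi/\sqrt n\big)^n\le e^{c\sqrt n/2}.$$

Split the expectation in (11) according to which summands exceed $\sqrt n$. Use (5) for the small summands and the Cauchy–Schwarz inequality for the large ones. With $M=(\mathbf E\xi^4)^{1/2}$ and $b_k=\mathbf EF_\delta(S_k)$,
$$\mathbf EF_\delta(S_n)^{1/2}\le e^{c\sqrt n/2}\sum_{k\le n}\binom nk\mathbf P(\xi>\sqrt n)^{k/2}b_k^{1/2}\le e^{c\sqrt n/2}\sum_{k\ge0}\frac{M^k}{k!}b_k^{1/2}.$$
Insert this in (11) and square. We get
$$|Q(z)|^r\le CK(z)^8\sum_k\frac{M^k}{k!}b_k\le CK(z)^8\sum_ke^{-h_P(k)/2}b_k .$$
This implies (6) with $h=h_P$. The law supplied by Lemma 4 is carried by $[0,\infty)$, so $S_\nu$ is S-indeterminate, a contradiction. ∎

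**Proof of the Corollary.** It suffices to treat $X'$, since $X'=X$ is allowed. For a large integer $R$ write $X=Y+Z$ and $X'=Y'+Z'$, where $Y$ and $Y'$ collect the jumps outside $[-R,R)$. The variables $Z_t,Z'_t$ have exponential moments (Sato, 1999, Theorem 25.3). If $Y'=0$, apply Lemma 1(a).

Otherwise $Y_s$ and $Y'_t$ are both nontrivial Poisson sums. The characteristic function of $Z_s$ has no zeros, so convolution with its law is injective. Hence determinacy of $X_s$ implies that of $Y_s$. Theorem 1(b), with $h=h_P$, now applies to $Y_t'+Z_t'$. ∎

*Remark.* A Poisson or geometric sum of nonnegative summands is determinate if and only if it is S-determinate. Indeed, if it is indeterminate, the proof of Theorem 1 with $\eta=\nu$ and $Z=0$ produces a second law on $[0,\infty)$.

## 3. Integral criteria. Examples

Put $w(x)=-\log\mathbf P(|\xi|\ge x)$ and
$$\lambda_G(y)=\inf_{1\le x\le y}\frac{1+w(x)}x,\qquad\lambda_P(y)=\inf_{1\le x\le y}\frac{\log y+w(x)}x .$$
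Theorems 1 and 2 allow us to add a smoothing variable to the sum. Krein's condition can therefore be applied even when the summands are discrete or singular.

**Theorem 3.** *(a) Let $\xi$ be symmetric, with $\mathbf Ee^{|\xi|^m}<\infty$ for some $m>0$. A geometric sum, respectively a Poisson sum, is determinate if and only if*
$$\int^\infty\lambda_G(y)\,\frac{dy}y=\infty,\qquad\text{respectively}\qquad\int^\infty\lambda_P(y)\,\frac{dy}y=\infty .$$
*In both cases determinacy is also equivalent to Carleman's condition for the sum.*

*(b) Let $\xi\ge0$, with $w(\kappa x)\ge2w(x)$ for some $\kappa>1$ and all large $x$. Let $\nu$ be an independent index satisfying (4). Then $S_\nu$ is S-determinate if and only if*
$$\int^\infty\lambda_G(y)\,\frac{dy}{\sqrt y}=\infty .$$

**Proof.** We use one elementary bound. Let $\zeta_j\ge0$ be i.i.d., with $\mathbf P(\zeta_j\ge x)\le e^{1-\lambda x}$ for $x\ge0$. Then $\mathbf Ee^{c\lambda\zeta_j}\le1+ec/(1-c)$ for $0<c<1$. So for an independent Poisson or geometric index $\eta$,
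$$\mathbf E\exp\Big(c\lambda\sum_{j\le\eta}\zeta_j\Big)\le C,\qquad\Big|\sum_{j\le\eta}\zeta_j\Big|_p\le Cp/\lambda,\tag{12}$$
with $c,C$ depending only on the law of $\eta$.

(a) We may assume $m\le1$. Put $\kappa=2/m$. Let $(\lambda_*,\ell(y))$ be $(\lambda_G,1)$ in the geometric case and $(\lambda_P,\log y)$ in the Poisson case. In both cases
$$\lambda_*(y')\ge\lambda_*(y)/2\quad\text{for }\sqrt y\le y'\le y.\tag{13}$$

*Divergent integral.* By (13), the integral still diverges with $\min(1,\lambda_*)$ in place of $\lambda_*$. For large $p$ put $Y=p^\kappa$ and $\lambda=\min(1,\lambda_*(Y))$. The variable
$$\zeta=\big(|\xi|\mathbf 1_{|\xi|\le Y}-\ell(Y)/\lambda\big)_+$$
satisfies $\mathbf P(\zeta\ge x)\le e^{-\lambda x}$. The standard geometric and Poisson moment bounds give $|\eta|_p\le Cp/\ell(Y)$. By (12), the summands with $|\xi_j|\le Y$ contribute at most $Cp/\lambda$ to $|S_\eta|_p$. The others contribute at most
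$$|\eta|_p\,|\xi|_{2p}\,\mathbf P(|\xi|>Y)^{1/(2p)}\le Cp^{1+1/m}e^{-p/2}\le C.$$
Thus $|S_\eta|_p^{-1}\ge c\min(1,\lambda_*(p^\kappa))/p$. The integral of the right side diverges, so Carleman's condition holds.

*Convergent integral.* By (13), $\lambda_*(y)\to0$. Let $Z$ be independent of everything else, with density $\frac12e^{-|z|}$. Then $S_\eta+Z$ has the even density $f(y)=\frac12\mathbf Ee^{-|y-S_\eta|}$.

For large $y$ put $Y=y^{1/(2\kappa)}$, and choose $x\in[1,Y]$ with
$$(\ell(Y)+w(x))/x\le2\lambda_*(Y)\le1.$$
Then $w(x)\le Y$, while $\mathbf P(|\xi|\ge\sqrt y)\le Ce^{-Y^2}$. By symmetry, $\mathbf P(x\le\xi<\sqrt y)\ge e^{-w(x)}/4$. Since $\sum_{j\ge0}(x+j)^{-2}<2$, there is $u\in[x,\sqrt y)$ with
$$\mathbf P(u\le\xi<u+1)\ge e^{-w(x)}/(8u^2).$$

Let $n=\lfloor y/u\rfloor$. We have $-\log\mathbf P(\eta=n)\le Cn\ell(Y)$. If $\eta=n$ and all $n$ summands lie in $[u,u+1)$, then $|y-S_\eta|\le n+u$. Also
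$$(1+\log u)/u\le(1+\log x)/x\le C(1+w(x))/x.$$
Therefore
$$-\log f(y)\le Cn\big(\ell(Y)+w(x)+\log u\big)+u\le Cy\,\lambda_*(y^{1/(2\kappa)})+\sqrt y .$$
Krein's integral converges, so $S_\eta+Z$ is indeterminate. By Theorem 1, $S_\eta$ is indeterminate too.

(b) By Theorem 2 we may use the independent index with $\mathbf P(\eta=n)=2^{-n-1}$. If $\xi$ is bounded, the integral diverges and $S_\eta$ has an exponential moment. So let $\xi$ be unbounded. The function $W(y)=y\lambda_G(y)$ is nondecreasing on $[1,\infty)$, and $W\le1+w$.

*Divergent integral.* Enlarge $\kappa\ge2$ so that $1+w(\kappa x)\ge2(1+w(x))$ for all $x\ge1$. Considering $x\le\kappa$ and $x\ge\kappa$ separately in the infimum, we find $W(\kappa y)\ge2W(y)$ for $y\ge\kappa$.

Apply (12) to $\xi_j\mathbf 1_{\xi_j\le y}$ with $\lambda=\min(1,\lambda_G(y))$. This gives
$$\mathbf P(S_\eta>y)\le Ce^{-c\lambda y}+\mathbf E\eta\,e^{-w(y)}\le Ce^{-cW(y)}.$$
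For $y\ge\kappa$ and $1\le p\le W(y)$ it follows that
$$\mathbf ES_\eta^p\le y^p\Big(1+C\sum_{j\ge0}(\kappa^{j+1}e^{-c2^j})^p\Big)\le(Cy)^p .$$
Hence
$$\sum_p|S_\eta|_p^{-1/2}=\frac12\int_0^\infty\#\{p:|S_\eta|_p\le t\}\,\frac{dt}{t^{3/2}}\ge c\int_\kappa^\infty(W(y)-1)\,\frac{dy}{y^{3/2}}=\infty .$$

*Convergent integral.* Here we need only the weaker assumption
$$\mathbf P(\xi\ge\kappa x)\le\tfrac12\mathbf P(\xi\ge x)\quad\text{for large }x.\tag{14}$$
Let $Z$ be an independent standard exponential variable, and let $f$ be the density of $S_\eta+Z$. Every representation $y=y_0+\sum_{j\le n}(u_j+1)$ with $y_0\ge0$ gives
$$-\log f(y)\le1+y_0+\sum_{j\le n}\big(2-\log\mathbf P(u_j\le\xi<u_j+1)\big).\tag{15}$$

For large $y$ choose $x\in[1,y/(4\kappa)]$ with $(1+w(x))/x\le2\lambda_G(y/(4\kappa))$. Since $\lambda_G\to0$, this $x$ is large, and so $\log x\le w(x)$. By (14), some $u\in[x,\kappa x]$ has
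$$\mathbf P(u\le\xi<u+1)\ge e^{-w(x)}/(2\kappa x).$$
Subtract $u+1$ from $y$ as many times as possible. The remainder is at most $y/2$. The contribution of these terms to (15) is at most $Cy(1+w(x))/x\le CW(y)$.

Repeat until the remainder is below a fixed constant. We obtain
$$-\log f(y)\le C+C\sum_{j\ge0,\ 2^j\le y}W(2^{-j}y).$$
The integral of the $j$-th term against $y^{-3/2}dy$ is $2^{-j/2}\int_1^\infty W(y)y^{-3/2}dy$. So Krein's condition holds and $S_\eta+Z$ is S-indeterminate. Theorem 2 completes the proof. ∎

*Example 1.* Let $w(x)$ lie between two positive multiples of $x^m\log^\beta x$ for large $x$, where $m>0$. These are the tail orders considered by Migdashiev and Ostrovsky (2004). No density is needed; for instance, $|\xi|$ may be supported on the powers of $2$.

For symmetric $\xi$, Poisson and geometric sums are determinate exactly when $m>1$, or $m=1$ and $\beta\ge-1$. For $\xi\ge0$ the condition is $m>1/2$, or $m=1/2$ and $\beta\ge-1$.

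By the Corollary and the Remark, the latter condition also decides determinacy of a nonnegative Poisson sum plus an independent Gaussian variable. For $1/2<m<1$ this is a determinate law on the whole line that fails Carleman's condition.

*Example 2. Every $S_n$ may satisfy Carleman's condition while every Poisson sum is indeterminate.* Let $x_k=2^{3^k}$, and let $\mathbf P(\xi=\pm x_k)$ be proportional to $e^{-\sqrt{x_k}}$. At $p=x_k$ we have $|\xi|_p\le Cp$, and hence $|S_n|_p\le Cnp$. But $\lambda_P\le Cx_k^{-1/2}$ on $[x_k,x_{k+1}]$, so the Poisson integral converges. This example is a relative of the quasi-analytic classes without division in (Rudin, 1962).

*Example 3. For signed summands, Poisson and geometric sums may differ.* Let $x_1$ be large, let $\log x_{k+1}=\sqrt{x_k}$, and let $\mathbf P(\xi=\pm x_k)$ be proportional to $\exp(-x_k^{1/4})$.

On $[x_k,x_{k+1}]$ we have $\lambda_G\le Cx_k^{-3/4}$. This interval contributes at most $Cx_k^{-1/4}$ to the geometric integral. On $[x_{k+1}^{1/8},x_{k+1}^{1/4}]$ we have $\lambda_P\ge x_k^{-1/2}/8$ for large $k$, as one sees by considering $x\le x_k$ and $x>x_k$ in the infimum. This interval contributes at least $1/64$ to the Poisson integral. So all Poisson sums are determinate and all geometric sums are indeterminate.

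## 4. Exactness of the bounds on the index

We show that neither order in (4) can be improved.

**Theorem 4.** *Fix the law of an independent index $\nu$ with all moments finite.*

*(a) If $-\log\mathbf P(\nu=n)/(n\log n)\to\infty$, there is $\xi\ge0$ with all moments finite for which $S_\nu$ is S-determinate and every Poisson sum is S-indeterminate.*

*(b) If $\mathbf P(\nu=n)>0$ for all $n\ge1$ and $-\log\mathbf P(\nu=n)=o(\sqrt n)$, there is $\xi\ge0$ with all moments finite for which $S_\nu$ is S-indeterminate and every Poisson sum is S-determinate.*

**Proof.** If $p\ge1$ and $\zeta_j\ge0$ are i.i.d. with $\mathbf P(\zeta_1>0)\le e^{-p}$, then
$$\mathbf E(\zeta_1+\dots+\zeta_n)^p\le2^n\,\mathbf E\zeta_1^p.\tag{16}$$
Indeed, the event that exactly a given set of $j\ge1$ terms is nonzero contributes at most $j^pe^{-p(j-1)}\mathbf E\zeta_1^p\le\mathbf E\zeta_1^p$.

(a) First, $|\nu|_p=o(p/\log p)$. To see this, fix $M$ and put $n_0=p/(M\log p)$. For large $p$ and $n\ge n_0$,
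$$n^p\le n_0^pe^{pn/n_0}\le n_0^pe^{2Mn\log n}.$$
So $\mathbf E\nu^p\le C(M)n_0^p$, and $M$ is arbitrary.

We define $\xi$ through $w$. Put $B_0=1$ and $w(x)=\log^+x$ on $[0,x_1]$. Given $x_k$, put
$$v_k=1+w(x_k),\qquad B_k=\frac{x_k}{4^kv_k},\qquad y_k=4^kB_k^2,\qquad p_k=\Big\lfloor\frac{B_k}{4k}\Big\rfloor,$$
$$w(x)=\log x+B_k\big(1+\log^+(x/y_k)\big),\qquad x_k<x\le x_{k+1}.$$
As $x_k\to\infty$ with the earlier parameters fixed, $B_k$ and $p_k$ have order $x_k/\log x_k$. So we can choose $x_k>\max(e,y_{k-1})$, with $y_0=0$, so large that
$$y_k>x_k,\qquad p_k\ge k,\qquad B_k\ge2B_{k-1}\log y_k,\qquad x_k|\nu|_{p_k}\le p_k^2 .$$
The third condition gives $B_k(1+\log^+(x/y_k))\ge2B_{k-1}\log x$ for $x\ge1$. It follows that $w(x)-\log x$ is nondecreasing on $[1,\infty)$, that $w(x)/\log x\to\infty$, and that
$$w(x)\ge B_k\big(1+\log^+(x/y_k)\big)\quad\text{for all }x>x_k.\tag{17}$$
In particular $\xi$ has all moments and satisfies (14) with $\kappa=2$.

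Use $\lambda_G\le v_k/x_k$ on $[x_k,y_k]$, and $\lambda_G(y)\le(1+w(y))/y$ on $[y_k,x_{k+1}]$. Then
$$\int_{x_1}^\infty\lambda_G(y)\,\frac{dy}{\sqrt y}\le C+8\sum_k2^{-k}<\infty .$$
By the last part of the proof of Theorem 3, all Poisson sums are S-indeterminate.

Now take $p=p_k$ and $\zeta=\xi\mathbf 1_{\xi>x_k}$. By (17), $\mathbf P(\zeta>0)\le e^{-p}$ and $\mathbf E\zeta^p\le2e^{-B_k}y_k^p$. Hence $|\zeta|_p\le2e^{-4k}y_k\le Cp^2$. Since $\mathbf E2^\nu<\infty$, inequality (16) gives
$$|S_\nu|_p\le x_k|\nu|_p+C|\zeta|_p\le Cp^2 .$$
This holds for infinitely many $p$, so $S_\nu$ is S-determinate.

(b) Put $g(y)=\max_{1\le n\le y}(-\log\mathbf P(\nu=n))$, with $g=0$ on $[0,1)$. Then $g(y)=o(\sqrt y)$. Define
$$w(x)=\sum_kw_k(x),\qquad w_k(x)=\sqrt{x_k}\,\log(1+x/x_k),$$
where $x_k\ge4^k$ is so large that
$$\int_0^\infty\min(g(y),w_k(y))\,\frac{dy}{y^{3/2}}=\int_0^\infty\min\Big(\frac{g(x_kt)}{\sqrt{x_k}},\log(1+t)\Big)\frac{dt}{t^{3/2}}\le2^{-k}.$$
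This is possible by dominated convergence. The variable $\xi\ge0$ with tail $e^{-w}$ has all moments. Since $c/(1+x)\le w'(x)\le1$, it has a bounded density and $\mathbf E\xi\ge1$.

Let $f$ be the density of the absolutely continuous part of the law of $S_\nu$. The event $\nu=1$ gives $f(y)\ge ce^{-w(y)}/(1+y)$. For large $y$ take $n=\lfloor y/\mathbf E\xi\rfloor$. For summands with a bounded density and finite variance, the density of the standardized sum converges uniformly to the normal density (Petrov, 1975, Chapter VII). So the event $\nu=n$ gives $f(y)\ge ce^{-g(y)}/\sqrt y$. Therefore
$$-\log f(y)\le C\log(2+y)+\sum_k\min(g(y),w_k(y)),$$
and $S_\nu$ is S-indeterminate by Krein's condition.

Finally, let $\eta$ be an independent Poisson index and $p=\lfloor\sqrt{x_k}/2\rfloor$. For $x\le x_k$ we have $w(x)\ge x/(2\sqrt{x_k})$. By (12), the summands not exceeding $x_k$ contribute at most $Cp\sqrt{x_k}\le Cp^2$ to $|S_\eta|_p$.

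For the remaining summands, $\mathbf P(\xi>x_k)\le2^{-\sqrt{x_k}}\le e^{-p}$. Also $\mathbf P(\xi\ge x)\le(x_k/x)^{2p}$, which gives $|\xi|_p\le2x_k$. By (16), these summands contribute at most $Cx_k\le Cp^2$. Thus $|S_\eta|_p\le Cp^2$ for infinitely many $p$, and $S_\eta$ is S-determinate. ∎
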